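# Mixed Policies Suffice among Stationary Policies for Finite-State Controlled Markov Chains with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-average reward is maximized subject to $m$ time-average cost constraints. The state space is finite, the action space is compact metric, the data are continuous, and the initial distribution is given. No accessibility, unichain or strict feasibility assumption is made. It is shown that if any stationary policy is optimal, then so is a mixed policy that chooses at each epoch among $m+1$ simple policies, with probabilities that do not depend on the state. An arbitrary stationary policy has the same reward and costs as such a mixture of $m+2$ simple policies. Both numbers are best possible. For one constraint, an optimal stationary policy can be replaced by one that randomizes at a single state; two constraints may force randomization at every state. We also determine exactly the laws of motion for which every feasible problem has an optimal mixed policy, and those for which every feasible problem has an optimal policy of some kind.

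## I. INTRODUCTION

Queues, communication links and production lines are commonly described by controlled Markov chains. Such systems are often required to earn a high long-run reward while keeping several long-run costs within budget. The constraints generally make randomization unavoidable, and one wants to know how little of it will do.

Beutler and Ross [4] gave an answer for finitely many states, compact actions and one constraint. They assumed that a fixed state is accessible from all others under every simple (non-randomized stationary) policy, and that some simple policy meets the constraint strictly. Their Theorem 4.4 supplies an optimal policy that tosses the same coin at every epoch to decide between two simple policies. A note added in proof announces that the two need differ at only one state. The accessibility assumption is restrictive: it fails whenever the controller can hold the system in either of two separate regimes.

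Later work allows $m$ constraints. For finite unichain models, Ross [21] showed that $m$ randomizations suffice, and the geometry of that case is developed in [17]. Countable state spaces are treated under recurrence assumptions in [1, 6, 24]. On more general spaces, [15] optimizes the initial distribution together with the policy, and [12] mixes the stable measures of $m+1$ simple policies. For discounted and uniformly absorbing models, [8, 11] obtain finite mixtures with state-dependent weights.

Less is known without recurrence assumptions. With finitely many actions an optimal policy exists, but the available constructions [7, 13, 14] are in general not stationary. The performances of stationary policies form a set that need be neither convex nor closed; see [2, 13, 25] for optimization over this set. With compact actions even the unconstrained optimum may not be attained [3], and the existence results of [3, 9, 10, 16] concern the unconstrained problem. We know of no earlier bound for multichain models, independent of the number of states, on how many simple policies a stationary policy must mix.

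In this paper we show that the conclusion of Beutler and Ross, with $m+1$ simple policies in place of two, holds *whenever any stationary policy is optimal* for the given initial distribution (Theorem 4.1). This condition is plainly necessary. The result cannot be reached by counting randomizations as in [21], because that count is unbounded already for $m=2$. Instead, we split off from the given policy one simple policy that preserves its chain structure, and raise the weight of that policy as far as the performance permits.

The rest of this section fixes notation and states the problem. Section II collects the facts on state-action frequencies that we need. Section III introduces the perturbation just described, and Section IV applies it to the optimal policy. Section V deals with problems that may lack an optimal stationary policy, and shows that our bounds are sharp.

The *state space* $\mathbf S$ is finite, and the *action space* $\mathbf A$ is compact metric. The *law of motion* $P_{xy}(a)$ is continuous in $a$. We write $p(x,a)$ for the row $(P_{xy}(a))_{y}$, and $\mathbf 1_x$ for the unit row at $x$. The initial state has distribution $\beta$. The space of all causal randomized policies is $\mathbf U$, the *stationary* policies $f(da\mid x)$ form $\mathbf F$, and the *simple* policies $g:\mathbf S\to\mathbf A$ form $\mathbf G$.

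A *mixed policy of order $k$* is a stationary policy
$$f=q_1g_1+\cdots+q_kg_k,\qquad g_i\in\mathbf G, \tag{1.1}$$
where the probability vector $q$ does not depend on the state. These policies form $\mathbf F_k$. Thus one $k$-sided die is thrown anew at every epoch, and $\mathbf F_2$ is the class of mixed policies of [4]. If the die is thrown only once, and the selected $g_i$ is kept forever, we speak of a *lottery of order $k$*. A lottery is realized in $\mathbf U$ by drawing each action from its conditional law given the history.

The *reward* $C$ and the *costs* $D_1,\dots,D_m$ are continuous on $\mathbf S\times\mathbf A$. Put $r=(C,D_1,\dots,D_m)$, with coordinates numbered $0,\dots,m$, and
$$V_n(u)=n^{-1}E_u\sum_{k=0}^{n-1}r(X_k,A_k). \tag{1.2}$$
The *average reward* $R(u)$ is the lower limit of coordinate $0$ of $V_n(u)$. The *average cost* $K_i(u)$ is the upper limit of coordinate $i$. For $f\in\mathbf F$, let $P(f)$ and $r(f)$ be obtained by averaging over the actions, and let $P^*(f)$ be the Cesàro limit of the powers of $P(f)$. Then $V_n(f)$ converges to
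$$V(f)=\beta P^*(f)r(f). \tag{1.3}$$

A policy is *feasible* if
$$K_i(u)\le\alpha_i,\qquad i=1,\dots,m. \tag{1.4}$$
A feasible policy is *optimal* if it maximizes $R$ among all feasible policies. A feasible stationary policy is *optimal in* $\mathbf F$ if it does so among the feasible stationary policies. A *problem* for a given law of motion is a choice of $\beta$, $m$, $r$ and $\alpha$; it is *feasible* if it has a feasible policy. We shall answer the following questions.

*Question 1.1.* What order of mixing is needed to replace a stationary policy, or an optimal stationary policy?

*Question 1.2.* For which laws of motion does every feasible problem have an optimal mixed policy?

*Question 1.3.* For which laws of motion does every feasible problem have an optimal policy?

## II. PRELIMINARIES

In this section and the next, $r$ may be any continuous function with values in $\mathbb R^d$. We write ri for relative interior and conv for convex hull, with no closure taken.

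Call $f\in\mathbf F$ *finite* if each $f(\cdot\mid x)$ has finite support. Following [21], its *degree of randomization* is
$$\rho(f)=\sum_x\big(\operatorname{card}\operatorname{supp}f(\cdot\mid x)-1\big).$$

**LEMMA 2.1.** *The set of pairs $(P(f),r(f))$, $f\in\mathbf F$, is compact, and each such pair is produced by a finite policy.*

*Proof.* For each $x$, the set $\{(p(x,a),r(x,a)):a\in\mathbf A\}$ is compact. Its convex hull is therefore compact, and contains the mean of every probability measure on it. ∎

**LEMMA 2.2.** *A finite policy $f$ belongs to $\mathbf F_{\rho(f)+1}$.*

*Proof.* For each $x$, divide $[0,1)$ into intervals of lengths $f(a\mid x)$, labelled by the actions. Altogether there are at most $\rho(f)$ interior division points, and they cut $[0,1)$ into at most $\rho(f)+1$ pieces. Each piece specifies an action at every state, that is, a simple policy. Take its length as the weight in (1.1). ∎

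A *decomposition* is a partition of $\mathbf S$ into a possibly empty set $S_0$ and nonempty sets $S_1,\dots,S_L$, the latter being closed under all available actions. A stationary policy is *regular* if it has exactly one recurrent class inside each $S_j$, $j\ge1$, and no other recurrent class.

For the next three lemmas we fix a *finite model*, in which a finite set $A(x)$ of actions is available at $x$, together with a decomposition. The lemmas adapt the linear programming arguments of [7, 13, 21].

For an array $y(x,a)$, write $y(x)=\sum_ay(x,a)$ and $y(S_j)=\sum_{x\in S_j}y(x)$. Let $Z$ be the set of nonnegative solutions of
$$y(x)-\sum_{w\in S_0}\sum_a y(w,a)P_{wx}(a)=\beta(x),\qquad x\in S_0, \tag{2.1}$$
$$y(x)-\sum_{w\in S_j}\sum_a y(w,a)P_{wx}(a)=0,\qquad x\in S_j,\ j\ge1, \tag{2.2}$$
$$y(S_j)-\sum_{w\in S_0}\sum_a\sum_{x\in S_j} y(w,a)P_{wx}(a)=\beta(S_j),\qquad j\ge1. \tag{2.3}$$
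Also put $\Lambda y=\sum_{x\notin S_0}\sum_a y(x,a)r(x,a)$.

**LEMMA 2.3.** *For regular $f$, there is exactly one $y=y^f\in Z$ with $y(x,a)=y(x)f(a\mid x)$, and $V(f)=\Lambda y^f$. On the regular policies, $V(f)$ depends continuously on $(P(f),r(f))$.*

*Proof.* Substitute $y(x,a)=y(x)f(a\mid x)$. Since $S_0$ is transient, (2.1) identifies $y(x)$, $x\in S_0$, as the expected number of visits to $x$. By (2.2), $y$ is on $S_j$ a multiple of the unique invariant distribution there. By (2.3), the multiple is the probability of absorption in $S_j$. This proves the first sentence.

The same argument shows that the linear system for the $y(x)$ has only one real solution. Its matrix is thus injective and continuous in $P(f)$, so the solution is continuous in $P(f)$. ∎

The continuity argument involves only $P(f)$ and $r(f)$, so it also applies to a decomposition of the original model.

For $y\in Z$, let $T(y)=\{x:y(x)>0\}$ and $\rho(y)=\operatorname{card}\operatorname{supp}y-\operatorname{card}T(y)$. Let $\Delta(y)$ be the space of real solutions of the homogeneous form of (2.1)–(2.3) that vanish off $\operatorname{supp}y$. If $\delta\in\Delta(y)$, then $y\pm s\delta\in Z$ for small $s$.

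**LEMMA 2.4.** *For every $y\in Z$, $\rho(y)\le\dim\Delta(y)$.*

*Proof.* If $y(x)=0$, the equation for $x$ says that a sum of nonnegative terms vanishes. Hence no variable of $\operatorname{supp}y$ occurs in it with a nonzero coefficient. The same holds for (2.3) when $y(S_j)=0$.

When $y(S_j)>0$, the equations (2.2) for $S_j$ add up to zero. One of those with $x\in T(y)$ is then redundant, which compensates for (2.3). So the system restricted to $\operatorname{supp}y$ has rank at most $\operatorname{card}T(y)$. ∎

**LEMMA 2.5.** *Suppose all stationary policies of the finite model are regular. Then the set $W$ of their vectors $V(f)$ is convex, and the following hold.*

(a) *If $f$ gives positive probability to every available action, then $V(f)\in\operatorname{ri}W$.*

(b) *Let $H\supset W$ be an affine space of dimension $\kappa$. If $v\in W$ is not interior to $W$ relative to $H$, then $v=V(f)$ for some $f$ with $\rho(f)\le\kappa-1$.*

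*Proof.* Given $y\in Z$, take $f(a\mid x)=y(x,a)/y(x)$ on $T(y)$, and a single action at each other state. Then $y=y^f$ and $\rho(f)=\rho(y)$. In particular, $W=\Lambda Z$ is convex.

For (a), let $f'$ be any stationary policy. Every path possible under $f'$ is possible under $f$. Moreover, the recurrent class of $f$ in $S_j$ is closed under $f'$, so it contains that of $f'$. It follows that $\operatorname{supp}y^{f'}\subset\operatorname{supp}y^f$, whence $y^f+s(y^f-y^{f'})\in Z$ for small $s>0$. Every segment in $W$ ending at $V(f)$ can thus be prolonged in $W$, which gives (a) by [20, Theorem 6.4].

For (b), there is a linear functional $\ell$, not constant on $H$, whose maximum over $W$ is attained at $v$. Let $y$ be an extreme point of $\{y\in Z:\Lambda y=v\}$, which is a nonempty polyhedron in the nonnegative orthant. If $\delta\in\Delta(y)$, then $v\pm s\Lambda\delta\in W$ for small $s$. Hence $\Lambda\delta$ is parallel to $H$ and is annihilated by $\ell$. By extremality, $\Lambda\delta=0$ implies $\delta=0$. Thus $\dim\Delta(y)\le\kappa-1$, and Lemma 2.4 applies. ∎

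We now return to the original model, in order to compare stationary policies with arbitrary ones. Let $\mathbf M$ be the weakly compact set of probability measures $\mu$ on $\mathbf S\times\mathbf A$ whose state marginal $\hat\mu$ equals $\int p\,d\mu$. Let $Q$ be the cone of finite nonnegative combinations of the vectors $p(x,a)-\mathbf 1_x$. By Lemma 2.1,
$$Q=\{\eta(P(f)-I):\ \eta\ge0,\ f\in\mathbf F\}. \tag{2.4}$$
Put $\mathbf M_\beta=\{\mu\in\mathbf M:\hat\mu-\beta\in Q\}$. The cone $Q$ need not be closed, and the following elementary fact serves as a substitute.

**LEMMA 2.6.** *A convex cone in Euclidean space that contains $0$ contains the sum of every convergent series of its elements.*

*Proof.* Let $s=\sum w_k$, and let $Q_0$ be the convex cone generated by the $w_k$. Then $s$ is in the closure of $Q_0$. If $s\notin\operatorname{ri}Q_0$, a supporting hyperplane gives a functional $\ell\ge0$ on $Q_0$, not identically zero there, with $\ell(s)=0$. But then $\ell(w_k)=0$ for every $k$, a contradiction. ∎

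For finite $\mathbf A$, the next result is due to Derman [7] and to Hordijk and Kallenberg [13]. Supporting hyperplanes are used to remove closures from related statements in [8, 18].

**THEOREM 2.7.** *The following sets coincide:*

(i) *the set of limit points of the sequences $\{V_n(u)\}$, $u\in\mathbf U$;*

(ii) $\{\int r\,d\mu:\mu\in\mathbf M_\beta\}$;

(iii) $\operatorname{conv}V(\mathbf G)$.

*Proof.* Let $v$ be a limit point for $u$. Write $\beta_k$ for the law of $X_k$, and $\mu_n$ for the average of the laws of $(X_k,A_k)$, $k<n$. Along a subsequence, $V_n(u)\to v$ and $\mu_n\to\mu$ weakly, so $v=\int r\,d\mu$. Since $\int p\,d\mu_n-\hat\mu_n=(\beta_n-\beta)/n$, we have $\mu\in\mathbf M$.

By (2.4), each $\beta_{k+1}-\beta_k$ lies in $Q$, and
$$\hat\mu_n-\beta=\sum_{k\ge0}\Big(1-\frac{k+1}{n}\Big)^+(\beta_{k+1}-\beta_k).$$
The coefficients are nondecreasing in $n$, so the increments of $\hat\mu_n$ along the subsequence lie in $Q$. Lemma 2.6 gives $\hat\mu-\beta\in Q$. Thus (i) is contained in (ii).

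Next let $\mu\in\mathbf M_\beta$, and write $\mu=\hat\mu(x)f(da\mid x)$. By Lemma 2.1 we may take $f$ finite. Form a finite model from the actions of $f$ and those in a representation of $\hat\mu-\beta\in Q$. Let $\ell$ be any linear functional. The multichain optimality equations for a finite model [19, Sect. 9.1] provide a simple policy $g$ and a vector $h$ such that the gain $J$ of $g$ for the reward $\ell(r)$ satisfies
$$J(x)\ge p(x,a)J,\qquad J(x)+h(x)\ge\ell(r(x,a))+p(x,a)h$$
for all $x$ and all $a\in A(x)$. Integrating the second inequality and then using the first, we obtain
$$\ell\Big(\int r\,d\mu\Big)\le\hat\mu J\le\beta J=\ell(V(g)).$$
The finite model has only finitely many simple policies. By separation, $\int r\,d\mu$ is a convex combination of their vectors. So (ii) is contained in (iii).

Finally, lotteries show that (iii) is contained in (i). ∎

For any $u$, we can choose a subsequence along which the reward tends to its lower limit. The set of Theorem 2.7 therefore contains a point $v$ with
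$$v_0=R(u),\qquad v_i\le K_i(u)\quad(i=1,\dots,m). \tag{2.5}$$

## III. PERTURBATION FORMULATION FOR OPTIMIZATION

Throughout this section we fix a finite $f\in\mathbf F$ and put $v=V(f)$. We work in the finite model with $A(x)=\operatorname{supp}f(\cdot\mid x)$, whose stationary policies form a compact set $\Phi$. As decomposition we take the recurrent classes $S_1,\dots,S_L$ of $P(f)$, with $S_0$ the set of its transient states. Then $f$ is regular, but other members of $\Phi$ need not be. Let
$$H=\text{the affine hull of }\{V(\varphi):\varphi\in\Phi\text{ regular}\},\qquad\kappa=\dim H\le d. \tag{3.1}$$

A *root set* is a set $z=\{z_1,\dots,z_L\}$ with $z_j\in S_j$. A policy *leads to* $z$ if, under it, $z$ is accessible from every state. Such a policy is regular. Conversely, a regular policy leads to any root set chosen from its recurrent classes.

Let $n_z(x)$ be the least number of steps in which $P(f)$ can pass from $x$ to $z$. Choose $g_z(x)\in A(x)$ so that, for $x\notin z$, this action lowers $n_z$ with positive probability. The simple policy $g_z$ leads to $z$.

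Fix one root set $z$, and for $0<t\le1$ define
$$W_t=\{V(tg_z+(1-t)\varphi):\varphi\in\Phi\}. \tag{3.2}$$
All the policies in (3.2) lead to $z$, so $W_t\subset H$. We may regard them as the stationary policies $\varphi$ of a *perturbed model*, in which the action $a$ at $x$ has transition row
$$t\,p(x,g_z(x))+(1-t)\,p(x,a),$$
and $r$ is altered in the same way. Every stationary policy of the perturbed model is regular, so Lemma 2.5 applies to $W_t$.

**LEMMA 3.1.** *For all sufficiently small $t>0$, $v$ is interior to $W_t$ relative to $H$.*

*Proof.* The class of policies in (3.2) grows as $t$ decreases. Hence the affine hull of $W_t$ is one and the same space $H'\subset H$ for all small $t$. If $\varphi$ is regular, Lemma 2.3 gives $V(tg_z+(1-t)\varphi)\to V(\varphi)$ as $t\to0$. Therefore $H'=H$.

If $t$ is also smaller than every positive $f(a\mid x)$, then $\varphi=(f-tg_z)/(1-t)$ is a policy giving positive probability to all available actions. By Lemma 2.5(a), $v\in\operatorname{ri}W_t$. ∎

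We now increase $t$ until $v$ reaches the boundary of $W_t$. There one simple policy fewer is needed, which makes room for $g_z$.

**THEOREM 3.2.** *There is an $f'\in\mathbf F_{\kappa+1}$ with $V(f')=V(f)$. Consequently $V(\mathbf F)=V(\mathbf F_{d+1})$.*

*Proof.* By Lemma 2.3, the function $V(t,\varphi)=V(tg_z+(1-t)\varphi)$ is continuous on $(0,1]\times\Phi$. By Lemma 3.1 and the compactness of $\Phi$, there is a largest $\tau\in(0,1]$ with $v\in W_\tau$. If $\tau=1$, take $f'=g_z$. This covers the case $\kappa=0$.

Let $\tau<1$, and suppose that $v$ is interior to $W_\tau$ relative to $H$. Then there are $\varphi_0,\dots,\varphi_\kappa\in\Phi$ such that the points $V(\tau,\varphi_i)$ span a $\kappa$-simplex with $v$ in its relative interior. For $t$ slightly above $\tau$, the points $V(t,\varphi_i)$ remain in $H$ and, by continuity, still contain $v$ in their convex hull. Since $W_t$ is convex, $v\in W_t$. This contradicts the choice of $\tau$.

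Lemma 2.5(b), applied to the perturbed model, now gives $v=V(\tau,\varphi)$ with $\rho(\varphi)\le\kappa-1$. By Lemma 2.2, $\varphi\in\mathbf F_\kappa$. Hence
$$f'=\tau g_z+(1-\tau)\varphi\in\mathbf F_{\kappa+1}.$$
The last assertion follows from Lemma 2.1 and $\kappa\le d$. ∎

When $H$ is at most a line, a connectedness argument gives more.

**THEOREM 3.3.** *If $\kappa\le1$, there is an $f'$ with $\rho(f')\le1$ and $V(f')=V(f)$.*

*Proof.* Let $\Gamma$ be the set of regular simple policies in $\Phi$. We first show that
$$v\in\operatorname{conv}V(\Gamma). \tag{3.3}$$
In the unperturbed model, $y^f$ is a convex combination of extreme points of $Z$ plus a nonnegative solution $\delta$ of the homogeneous system. Summing the homogeneous equations (2.1) shows that $\delta$ sends no mass out of $S_0$. By (2.3), $\delta$ vanishes off $S_0$, so $\Lambda\delta=0$. It thus suffices to show that every extreme point $y$ of $Z$ equals $y^g$ for some $g\in\Gamma$.

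For such $y$ we have $\Delta(y)=\{0\}$. By Lemma 2.4, each $x\in T=T(y)$ carries a single action $g(x)$. For $j\ge1$, (2.2) makes $T\cap S_j$ a union of recurrent classes of $g$. There is at most one such class, since the difference of the invariant distributions of two would belong to $\Delta(y)$. Likewise, $T\cap S_0$ contains no nonempty set closed under $g$, since an invariant distribution on it would belong to $\Delta(y)$. By (2.1), $g$ cannot move from $T\cap S_0$ to $S_0\setminus T$. Hence $\mathbf S\setminus S_0$ is accessible under $g$ from each state of $T\cap S_0$.

Choose a root set $z$ with $z_j\in T\cap S_j$ whenever this set is nonempty, and put $g=g_z$ off $T$. From a state outside $T$, the policy $g$ can lower $n_z$ until it meets $z$ or $T$. Together with the preceding paragraph, this shows that $g$ leads to $z$. So $g\in\Gamma$, and $y=y^g$ by Lemma 2.3. This proves (3.3).

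Now let $\Gamma_z$ be the set of simple policies in $\Phi$ that lead to $z$, so that $\Gamma=\bigcup_z\Gamma_z$. Call two policies *neighbors* if they lie in a common $\Gamma_z$ and differ at no more than one state. We claim that any two members of $\Gamma$ are joined by a chain of neighbors.

Given $g\in\Gamma_z$, replace $g(x)$ by $g_z(x)$ one state at a time, in order of increasing $n_z(x)$. At each stage, a treated state reaches $z$ through treated states. An untreated state can follow a path of $g$ until it meets $z$ or a treated state. So each intermediate policy is in $\Gamma_z$, and $g$ is joined to $g_z$.

Next, let $z'$ arise from $z$ by replacing $z_j$ with a state $z_j'$ such that $P_{z_jz_j'}(a)>0$ for some $a\in A(z_j)$. The policy $g_z$, modified to use $a$ at $z_j$, belongs to $\Gamma_z\cap\Gamma_{z'}$. Since $P(f)$ is irreducible on each $S_j$, such replacements connect all root sets. The claim follows.

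The convex combinations of pairs of neighbors therefore form a connected set containing $\Gamma$. All its members are regular and have $\rho\le1$. By Lemma 2.3, its image under $V$ is a connected subset of $H$. Since $H$ is a line or a point, this image is convex, and by (3.3) it contains $v$. ∎

## IV. THE OPTIMAL POLICY

We again take $r=(C,D_1,\dots,D_m)$, so that $d=m+1$. The main result answers Question 1.1. It requires nothing beyond the standing assumptions of Section I.

**THEOREM 4.1.** *Let the initial distribution be given, and let $f\in\mathbf F$.*

(a) *Some $f'\in\mathbf F_{m+2}$ has the same average reward and the same average costs as $f$.*

(b) *If $f$ is optimal in $\mathbf F$, then $f'$ can be taken in $\mathbf F_{m+1}$. In particular, there is an optimal policy in $\mathbf F_{m+1}$ if and only if there is an optimal stationary policy.*

(c) *If $m=1$ and $f$ is optimal in $\mathbf F$, then $f'$ can be taken to randomize at no more than one state, and there between two actions.*

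*Proof.* By Lemma 2.1 we may suppose $f$ finite. Part (a) is Theorem 3.2.

If $\kappa=m+1$ in (3.1), Lemma 3.1 places a full neighborhood of $V(f)$ inside $V(\mathbf F)$. Some stationary policy then has the same costs as $f$ and a larger reward. Hence optimality in $\mathbf F$ forces $\kappa\le m$. Parts (b) and (c) now follow from Theorems 3.2 and 3.3. ∎

It remains to decide when a stationary optimum is guaranteed. An *ergodic set* is a recurrent class of some simple policy. We say that $y$ *can be reached* from $x$ if there is a path from $x$ to $y$ each of whose steps has positive probability under some action.

**HYPOTHESIS 4.2.** *No ergodic set can be reached from an ergodic set disjoint from it.*

This allows several closed classes and imposes no common recurrent state. Its sufficiency is a modest extension of the unichain theory [21], of a kind anticipated in [4, Hypothesis 2.2]. The next theorem shows that no weaker condition on the law of motion will serve, and so answers Question 1.2.

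**THEOREM 4.3.** *For a given law of motion, the following are equivalent.*

(i) *Hypothesis 4.2 holds.*

(ii) *Every feasible problem, with any number $m$ of constraints, has an optimal policy in $\mathbf F_{m+1}$.*

(iii) *Every problem with a fixed initial state and one constraint, met strictly by some simple policy, has an optimal stationary policy.*

*Proof.* Assume (i). Let $S_1,\dots,S_L$ be the minimal nonempty sets closed under all actions, and let $S_0$ be the remainder. The states of each $S_j$, $j\ge1$, can be reached from one another, and some $S_j$ can be reached from every state.

A nonempty set closed under $f\in\mathbf F$ is closed under some simple policy, since at each of its states $f$-almost every action keeps the process inside (compare [4, Lemma 2.3]). Such a set therefore contains an ergodic set. In particular each $S_j$, $j\ge1$, contains one. A recurrent class of $f$ in $S_0$, or two such classes in one $S_j$, would now contradict Hypothesis 4.2. So every $f\in\mathbf F$ is regular.

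Lemmas 2.1 and 2.3 show that $V(\mathbf F)$ is compact. Lemma 2.5, applied to finite submodels, shows that it contains $\operatorname{conv}V(\mathbf G)$. By (2.5), the reward of any feasible policy is also earned by a feasible stationary policy. Compactness yields an optimal stationary policy, and Theorem 4.1(b) gives (ii).

Clearly (ii) implies (iii). Suppose finally that (i) fails. Let $B$ and $B'$ be disjoint ergodic sets, where $B'$ can be reached from $x_0\in B$. Since they are disjoint, a single simple policy $g$ has both as recurrent classes. Start at $x_0$, and put
$$C=D_1=1\ \text{ off }B,\qquad D_1(x,a)=0,\quad C(x,a)=-\operatorname{dist}(a,g(x))\ \text{ for }x\in B.$$
Then $V(g)=(0,0)$. Let $u$ first apply the actions of a fixed path from $x_0$ to $B'$, and afterwards follow $g$. Its averages converge to $(c,c)$ for some $c\in(0,1]$.

Take $\alpha_1=c/2$, so that $g$ meets the constraint strictly. Choosing between $g$ and $u$ by one fair toss gives $R=K_1=\alpha_1$. This is optimal, because $C\le D_1$.

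An optimal stationary $f$ would thus have $R(f)=K_1(f)=\alpha_1$. Its limiting distribution $\nu=\beta P^*(f)$ would satisfy $\nu(B)=1-\alpha_1>0$, and $f$ would agree with $g$ at every state of $B$ charged by $\nu$. The support of $\nu$ is closed under $f$, and $g$ is irreducible on $B$, so $f$ would agree with $g$ on all of $B$. The process would then never leave $B$, giving $K_1(f)=0$. This contradiction shows that (iii) fails. ∎

*Remark 4.4.* Under the accessibility hypothesis of [4], all ergodic sets share a state, so Hypothesis 4.2 holds. Moreover $V(f)$ does not depend on $\beta$, so one policy is optimal for all initial states. We thus recover Theorem 4.4 of [4] and the note added in proof, together with the boundary case $\inf_gK_1(g)=\alpha_1$ left open there. In a general model, the policy of Theorem 4.1 depends on $\beta$, and we make no claim for all initial states at once.

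## V. OTHER CASES AND SHARPNESS

When no stationary policy is optimal, a die with $m+1$ faces still attains any attainable optimum, provided it is thrown only once. Let $S^*$ be the union of the ergodic sets, and let $Q^*$ be the cone of those vectors of $Q$ that vanish off $S^*$. Part (b) below answers Question 1.3.

**THEOREM 5.1.** (a) *For every feasible $u\in\mathbf U$, some feasible lottery of order $m+1$ earns at least $R(u)$.*

(b) *Every feasible problem for a given law of motion has an optimal policy if and only if $Q^*$ is closed.*

*Proof.* By (2.5), some feasible lottery over finitely many simple policies earns $R(u)$. Optimizing its weights is a linear program with one equation and $m$ inequalities, besides nonnegativity. A basic optimal solution has at most $m+1$ positive weights. This proves (a).

For (b), let $T=\mathbf S\setminus S^*$. Every $\mu\in\mathbf M$ has $\hat\mu(T)=0$, as is seen from Theorem 2.7 with $\beta=\hat\mu$ and $r$ the indicator of $T$. Hence $T$ is transient under every $f\in\mathbf F$, and $I-P_{TT}(f)$ has a nonnegative inverse. Let $\theta(f)=\beta_T(I-P_{TT}(f))^{-1}$, extended by zero to $S^*$, and put
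$$\gamma(f)=\beta+\theta(f)(P(f)-I).$$
The vector $\gamma(f)$ vanishes on $T$, is continuous in $P(f)$, and satisfies $\gamma(f)-\beta\in Q$.

Suppose $Q^*$ is closed, and let $\mu_n\in\mathbf M_\beta$ converge to $\mu$. By (2.4), $\hat\mu_n-\beta=\eta_n(P(f_n)-I)$ with $\eta_n\ge0$. The coordinates in $T$ give $(\eta_n)_T(I-P_{TT}(f_n))\ge\beta_T$, whence $\eta_n\ge\theta(f_n)$. Therefore
$$\hat\mu_n-\gamma(f_n)=(\eta_n-\theta(f_n))(P(f_n)-I)\in Q^*.$$
Along a subsequence, $P(f_n)\to P(f)$ for some $f\in\mathbf F$. In the limit $\hat\mu-\gamma(f)\in Q^*$, and so $\hat\mu-\beta\in Q$. Thus $\mathbf M_\beta$ is compact, and so is the set of Theorem 2.7. By (2.5), every feasible problem has an optimal policy.

Conversely, suppose $w_n\in Q^*$ converges to $w\notin Q^*$. Then $w$ has sum zero, vanishes on $T$, and is not in $Q$. For $x\in S^*$, choose an ergodic set containing $x$, with simple policy $g$ and invariant distribution $\pi_x$. By irreducibility, every vector of sum zero on that set has the form $\eta(P(g)-I)$ with $\eta$ supported on the set. Adding a multiple of $\pi_x$ makes $\eta\ge0$. Hence $\pm(\pi_x-\mathbf 1_x)\in Q$.

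For a distribution $\nu$ on $S^*$, put $\nu^\sharp=\sum_x\nu(x)\pi_x$. This is the state marginal of a member of $\mathbf M$, and $\pm(\nu^\sharp-\nu)\in Q$. Take $\beta$ uniform on $S^*$, and rescale $w$ and the $w_n$ so that $\beta+w$ is positive on $S^*$. The convex set $Y=\{\hat\mu:\mu\in\mathbf M_\beta\}$ contains $(\beta+w_n)^\sharp$ for large $n$. It does not contain their limit $\nu_1=(\beta+w)^\sharp$.

Choose $\nu_0\in\operatorname{ri}Y$. Then $Y$ contains the whole segment $[\nu_0,\nu_1]$ except $\nu_1$. Take costs depending only on the state, whose constraints are linear inequalities defining this segment, and take $C(x,a)=\nu_1(x)-\nu_0(x)$. By Theorem 2.7 and (2.5), the supremum of the reward is its value at $\nu_1$, and no feasible policy attains it. ∎

The cone $Q^*$ is closed when $\mathbf A$ is finite, since it is then polyhedral. It is also closed when every state can be reached from every other, since it then consists of all vectors of sum zero. In the latter case, a perturbation of the kind used in [22] shows that mixed policies are nearly optimal in $\mathbf U$.

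**COROLLARY 5.2.** *Suppose every state can be reached from every other, and some policy meets all constraints strictly. Then the supremum of $R$ over feasible policies in $\mathbf F_{m+2}$ equals its supremum over all feasible policies.*

*Proof.* Let $\mu_0,\mu_1\in\mathbf M$ correspond, through (2.5), to a given feasible policy and to the strictly feasible one. Let $\mu_2\in\mathbf M$ belong to a stationary policy with irreducible transition matrix. For small $s>0$, the measure
$$\mu=(1-s-s^2)\mu_0+s\mu_1+s^2\mu_2$$
satisfies the constraints. Writing $\mu=\hat\mu(x)f(da\mid x)$ gives an irreducible $P(f)$, so $V(f)=\int r\,d\mu$. Apply Theorem 4.1(a), and let $s\to0$. ∎

We close with four examples that mark the limits of Theorem 4.1.

*Example 5.3. The order $m+1$ in Theorem 4.1(b) cannot be lowered.* Take one state and $\mathbf A=\{0,\dots,m\}$. Let $C$ be the indicator of $a\ne0$, let $D_i$ be the indicator of $a=i$, and let $\alpha_i=1/(m+1)$. An optimal stationary policy must use all $m+1$ actions.

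*Example 5.4. The order $m+2$ in Theorem 4.1(a) and Corollary 5.2 cannot be lowered.* Let $m\ge1$, $\mathbf S=\{0,\dots,m\}$ and $X_0=0$. At $x$ one may *stay*, or *move* to $x+1$ modulo $m+1$. Let $\sigma_x$ be the long-run frequency of staying at $x$. Given a strictly positive probability vector $b$, maximize $\sigma_0$ subject to $\sigma_i\ge b_i$ for $i=1,\dots,m$.

The supremum is $b_0$. Indeed, put $\pi_0=b_0-m\varepsilon$ and $\pi_i=b_i+\varepsilon$ for $i\ge1$. Moving from $x$ with probability $\varepsilon/\pi_x$ gives the invariant distribution $\pi$, and $\sigma_x=\pi_x-\varepsilon$. The same construction for a nearby $b$ gives strict feasibility.

No stationary policy has $\sigma=b$. For then state $0$ would be recurrent and moves would have frequency zero, so the process would stay at $0$ forever.

Let $Y=\sigma(\mathbf F_{m+1})$. If feasible policies of order $m+1$ approach the reward $b_0$, their vectors $\sigma$ tend to $b$, because $\sum_x\sigma_x\le1$. Then $b\in\overline Y\setminus Y$. Now
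$$P^*=\lim_{s\uparrow1}(1-s)(I-sP)^{-1}$$
is a semialgebraic function of $P$. So $Y$ is a finite union of semialgebraic images of an $m$-simplex, and $\dim Y\le m$. For a nonempty semialgebraic set, $\dim(\overline Y\setminus Y)<\dim Y$ [5, Sect. 2.8]. Since $b$ ranges over an open $m$-simplex, for almost every $b$ the feasible policies of order $m+1$ stay bounded away from the supremum.

*Example 5.5. Theorem 4.1(c) has no analogue for two constraints.* Let $\mathbf S=\{1,\dots,N\}$, $N\ge2$, and $X_0=1$. The actions *left* and *right* move one step, except that *left* at $1$ and *right* at $N$ leave the state unchanged. Take $C=0$, and require each of these two exceptional pairs to have frequency at least $1/(3N)$. A fair coin gives each the frequency $1/(2N)$, so an optimal stationary policy exists.

Under any feasible stationary policy, state $1$ is recurrent and $N$ lies in its class. Every link must therefore be traversed in both directions, and both exceptional pairs must be used. So every optimal stationary policy randomizes at all $N$ states.

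*Example 5.6. Theorem 4.1 fails for countable $\mathbf S$, even with vacuous constraints.* We use a familiar model (compare [23, Chap. V]). Start at $1$. At $x=1,2,\dots$ one may stay and earn $1-1/x$, or move to $x+1$ and earn nothing. The stationary policy that moves with probability $1/x$ has average reward $1$, which is optimal. A mixed policy of finite order either never leaves some state, or moves everywhere with probability bounded away from zero. In both cases its average reward is less than $1$.
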